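# Limits of exchange-only control under $1/f^\alpha$ charge noise: lower bounds for spin arrays and refocusing with singlet ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khromets and Baugh found the pulse that minimizes the leading-order error of a $\mathrm{SWAP}^k$ gate on an isolated pair of spins in $1/f^\alpha$ charge noise. We ask whether additional spins can improve on it when nonnegative isotropic exchange, equally noisy on all links, is the only control. If the other spins must be left unchanged in every state, each one that takes part adds $2\pi$ to the minimum total pulse area. As a result, to leading order in the noise, the best direct $\sqrt{\mathrm{SWAP}}$ pulse is optimal among all exact sequences on arrays of any size and connectivity. This holds in worst-case fidelity for uncorrelated or positively correlated links, and in trace fidelity when all correlations between links are at least $1/24$. Entangled ancillas escape the bound. With one singlet, a closed-form sequence of 16 pulses cancels static noise on all links to first order for $k\le4/3$. No product state of ancillas allows this if the ancillas must be restored. With two singlets and unrestricted peak exchange, the exact infidelity can be made arbitrarily small for fluctuator noise of any finite strength.

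*Introduction.—*The exchange interaction entangles electron spins in quantum dots by purely electrical means [1,2]. Its exponential dependence on voltage also converts charge noise into a relative error of the coupling. Khromets and Baugh [3] minimized the resulting $\mathrm{SWAP}^k$ infidelity over all pulse shapes on a single link. For stationary power-law noise they obtained a symmetric beta distribution, with an error that falls only slowly with pulse length. They describe exchange as non-refocusable because it cannot change sign. For two spins this is immediate. In an array, however, neighboring couplings do not commute, and positivity by itself does not rule out an echo.

Several ways of suppressing such errors are known. Pulse shaping against multiplicative noise has been treated as a quadratic program for one qubit [4]. Composite pulses [5] remove a static coupling error if single-spin rotations [6] or magnetic field gradients [7] are available. For a qubit encoded in three spins, Hickman *et al.* [8] cancel charge noise to first order with nonnegative exchange alone (see also [9]). Their sequences leave an error in the phase between sectors of different total spin. This is harmless for an encoded qubit, but a $\mathrm{SWAP}^k$ gate consists of exactly such a phase. Marvian, Liu, and Hulse [10] showed that locality constrains these phases, and that two ancillas lift the constraints in the absence of noise. Hao and Bukov [11] gave existence criteria and symmetry obstructions for robust gates without a sign constraint on the controls. To our knowledge, no earlier work decides whether exchange alone can beat the optimum of Ref. [3].

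In this Letter, we show that the answer depends on the state of the additional spins. When they are spectators in unknown states, we bound the leading-order infidelity of every sequence that is exact without noise. For equally noisy links, and in explicit ranges of $k$ and of the correlation between links, the bound shows that the optimum of Ref. [3] cannot be improved at all, whatever the size of the array. When the additional spins are prepared in singlets and the peak exchange is unrestricted, we construct sequences that improve on it by an unbounded factor in stationary fluctuator noise. Every pulse in these sequences is nonnegative and noisy.

*Exchange gate fidelity.—*Let $\Pi_{ij}=(1-\vec\sigma_i\cdot\vec\sigma_j)/4$ be the singlet projector on the link $e=ij$. With $\hbar=1$, and up to a constant, the Hamiltonian is

$$H(t)=-\sum_e J_e(t)\,e^{\varkappa\tilde v_e(t)}\,\Pi_e,\qquad J_e(t)\ge0. \tag{1}$$

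A *sequence* is any choice of integrable controls $J_e$ on $[0,T]$, with simultaneous pulses allowed. Its areas are $A_e=\int_0^TJ_e\,dt$ and $A=\sum_eA_e$. We write $U(t)$ for its noiseless propagator and $U[\tilde v]$ for the noisy propagator at time $T$. The target is $\mathrm{SWAP}^k$ on the linked spins 1 and 2,

$$U_*=e^{i\theta\Pi_{12}},\qquad \theta=\pi k,\quad 0<k<2 .$$

For an input density matrix $\varrho$ of all the spins, we use the fidelity $\mathcal F_\varrho=|\mathrm{tr}\,\varrho\,U_*^\dagger U[\tilde v]|$. Suppose that $U(T)$ equals $U_*$, up to a phase, on the support of $\varrho$. The term of order $\varkappa^2$ in $\langle1-\mathcal F_\varrho\rangle$ is then

$$\mathscr F_\varrho=\tfrac12\langle\mathrm{Var}_\varrho E\rangle,\qquad E=\varkappa\sum_e\int_0^TJ_e\,\tilde v_e\,U^\dagger\Pi_eU\,dt . \tag{2}$$

Here $\mathrm{Var}_\varrho E=\mathrm{tr}\,\varrho E^2-(\mathrm{tr}\,\varrho E)^2$, and angle brackets denote the noise average. The maximally mixed state gives the trace infidelity $\mathscr F_{\rm tr}$ used in Ref. [3]. We also consider the worst case, $\mathscr F_{\rm wc}=\max_\varrho\mathscr F_\varrho$.

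All links carry zero-mean noise with the same auto-correlation $R(t_1,t_2)$. For the lower bounds we also assume that

$$\langle\tilde v_e(t_1)\tilde v_f(t_2)\rangle\ge r\,R(t_1,t_2)\quad\text{for all }e\ne f, \tag{3}$$

with some $r\in[0,1]$. Independent links satisfy this with $r=0$, and a shared noise source with $r=1$. The lower bounds hold for any $R$ that makes Eq. (2) finite. The main example is the ensemble of two-level fluctuators (TLFs) of Ref. [3]:

$$R(t_1-t_2)=4P_0\sin\frac{\pi\alpha}{2}\int_{f_{\min}}^{f_{\max}}\frac{df}{f^{\alpha}}\,e^{-2\pi f|t_1-t_2|}. \tag{4}$$

*Minimization problem.—*Define

$$C_T=\inf\Big\{\iint S(t_1)S(t_2)R(t_1,t_2)\,dt_1dt_2\;:\;S\ge0,\ \int_0^TS\,dt=1\Big\}. \tag{5}$$

A *direct* pulse uses only link 12. Its area equals $\theta$ modulo $2\pi$, so the infima of the two infidelities over direct pulses are

$$\mathscr F^{\rm dir}_{\rm tr}=\tfrac{3}{32}\,\theta^2\varkappa^2C_T,\qquad \mathscr F^{\rm dir}_{\rm wc}=\tfrac18\,\theta^2\varkappa^2C_T . \tag{6}$$

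In the power-law approximation to Eq. (4), $C_T$ is attained by $S\propto[t(T-t)]^{-\alpha/2}$ [3].

We now minimize over all *exact* sequences, meaning those with $U(T)=U_*$ on the whole array. No global phase can occur, since every $\Pi_e$ annihilates the all-up state $|\!\Uparrow\rangle$.

Consider the graph of links with $A_e>0$. Spins 1 and 2 lie in the same connected component, because $\mathrm{SWAP}^k$ is not a product of one-spin operators. The propagator factorizes over components, and variances add in product states. Discarding the other components therefore cannot increase either infidelity. From here on, $N$ and $M$ are the numbers of spins and links in the component that remains.

*Area bound.—*Every exact sequence satisfies

$$A\ge\theta+2\pi(N-2). \tag{7}$$

Equality holds for a direct pulse followed by $2\pi$ pulses on the other links of a spanning tree. The determinant of the propagator fixes $A$ modulo $2\pi$ (cf. [10]). To obtain growth with $N$, we use the monotonicity of eigenphases familiar from oscillation theory [12].

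Let $|i\rangle$ be the state in which only spin $i$ points down. We work in the $(N-1)$-dimensional space of vectors $\sum_ix_i|i\rangle$ with $\sum_ix_i=0$. On this space, $\Pi_{ij}$ is the rank-one projector onto $(|i\rangle-|j\rangle)/\sqrt2$. Hence $L(t)=\sum_eJ_e(t)\Pi_e$ is positive semidefinite, and $\int\mathrm{tr}\,L\,dt=A$.

Scale all couplings by $s\in[0,1]$, and let $\partial_tu_s=isLu_s$ with $u_s(0)=1$. Differentiation in $s$ gives

$$-i\,u_s(T)^\dagger\,\partial_su_s(T)=\Gamma_s,\qquad \Gamma_s=\int_0^Tu_s^\dagger Lu_s\,dt,\qquad \mathrm{tr}\,\Gamma_s=A. \tag{8}$$

The matrix $\Gamma_s$ is strictly positive. Indeed, $\langle x|\Gamma_s|x\rangle=0$ forces $L(t)u_s(t)x=0$ almost everywhere. The vector $u_s(t)x$ is then constant, so $L(t)x=0$ almost everywhere. Thus $x_i=x_j$ on every link that is used, and connectedness gives $x=0$.

The unitary matrix $u_s(T)$ is analytic in $s$. By Rellich's theorem, such a family has analytic eigenvalues $e^{i\varphi_j(s)}$ and an analytic orthonormal eigenbasis $y_j(s)$ [13]. Choose $\varphi_j(0)=0$. Equation (8) gives

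$$\varphi_j'=\langle y_j|\Gamma_s|y_j\rangle>0,\qquad \sum_j\varphi_j'=A .$$

The numbers $\varphi_j(1)$ are therefore strictly positive, and they sum to $A$. On the other hand, $u_1(T)$ is the restriction of $U_*$, which has the eigenvalue $e^{i\theta}$ once and the eigenvalue $1$ with multiplicity $N-2$. One phase is thus at least $\theta$, and each of the others is at least $2\pi$. This proves Eq. (7).

*Optimal sequences.—*We next show that the noise in this area cannot be hidden. The fluctuation of the area is $\delta A=\varkappa\sum_e\int J_e\tilde v_e\,dt$. Write $(f,\hat Rg)=\iint f(t_1)R(t_1,t_2)g(t_2)\,dt_1dt_2$ and $J=\sum_eJ_e$. Since all controls are nonnegative, Eqs. (3) and (5) give

$$\langle\delta A^2\rangle\ge\varkappa^2\Big[r\,(J,\hat RJ)+(1-r)\sum_e(J_e,\hat RJ_e)\Big]\ge\varkappa^2C_TA^2\Big(r+\frac{1-r}{M}\Big), \tag{9}$$

where we used $\sum_eA_e^2\ge A^2/M$.

The operator

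$$Z=\sum_{i<j}\Pi_{ij}=\frac14\binom N2+\frac{3N}{8}-\frac12\vec S_{\rm tot}^{\,2}$$

commutes with $U(t)$. In the maximally mixed state, distinct $\Pi_{ij}$ are uncorrelated and each has variance $3/16$. Consequently $\mathrm{Var}\,Z=\frac3{16}\binom N2$, and $\mathrm{Cov}(E,Z)=\frac3{16}\delta A$ for every noise realization. The Cauchy–Schwarz inequality yields

$$\mathrm{Var}\,E\ge\frac{3}{16}\binom N2^{-1}\delta A^2. \tag{10}$$

For the worst case, let $\varrho_0$ be the normalized projector onto the lowest total spin, which is $0$ or $1/2$. It commutes with $U(t)$ and with all permutations. Hence

$$\mathrm{tr}\,\varrho_0U^\dagger\Pi_eU=\binom N2^{-1}\mathrm{tr}\,\varrho_0Z\equiv q_N\ge\frac{N+3}{4N}.$$

The mean of $E$ is $q_N\delta A$ in $\varrho_0$ and zero in $|\!\Uparrow\rangle$. In the equal mixture of these two states, its variance is therefore at least $q_N^2\delta A^2/4$.

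Combining these estimates with Eqs. (7) and (9), we obtain for every exact sequence

$$\frac{\mathscr F_{\rm tr}}{\mathscr F_{\rm tr}^{\rm dir}}\ge\binom N2^{-1}Q,\qquad \frac{\mathscr F_{\rm wc}}{\mathscr F_{\rm wc}^{\rm dir}}\ge\Big(\frac{N+3}{4N}\Big)^2Q, \tag{11}$$

$$Q=\Big[1+\frac{2(N-2)}{k}\Big]^2\Big(r+\frac{1-r}{M}\Big).$$

A sequence can dilute its error over at most $\binom N2$ pairs of spins, but it must pay a squared area of order $N^2$ to reach them. Appendix A evaluates this balance and gives the following result.

**Under assumption (3), every exact sequence with $N\ge3$ has a leading-order infidelity strictly above the direct optimum (6) in each of these cases:**

1. *Trace infidelity on any array,* if $r=1$, or if $k\le1$ and $r\ge k^2/6$.
2. *Worst-case infidelity for any $r\ge0$,* on any array if $k\le1/\sqrt2$, and on chains and square lattices if $k\le1$.
3. *Trace infidelity for any $r\ge0$,* on chains of at most 30 spins if $k\le1/2$.

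In these cases Eq. (6) is the infimum over all exact sequences. For independent noise on large arrays, we do not determine the optimal trace infidelity. There, for $k\le1$, Eq. (11) still limits any gain to a factor of $\max(1,M/3)$.

Our argument used both exactness and the expansion (2). Appendix B removes these assumptions for Gaussian noise on a fixed device, in the range $k\le1$, $r\ge k^2/6$. The infimum of the exact trace infidelity over all sequences is then $[1+o(1)]\mathscr F_{\rm tr}^{\rm dir}$ as $\varkappa\to0$.

*Refocusing with one singlet.—*Now let the additional spins be ancillas that start and end in a known state $|a\rangle$. The gate is required only on the space $\mathcal C=\mathbb C^4\otimes|a\rangle$, and $\varrho$ is maximally mixed on $\mathcal C$. By Eq. (2), static noise on link $e$ cancels to first order exactly when

$$G_e=\int_0^TJ_e\,U^\dagger\Pi_eU\,dt$$

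multiplies all vectors of $\mathcal C$ by the same number.

**No product state $|a\rangle$ permits this on all links.** Suppose it did, so that $G=\sum_eG_e$ has a single eigenvalue $g$ on $\mathcal C$. The operator $G$ annihilates every symmetric state $|\chi\rangle^{\otimes N}$. For generic $\chi$, this state has nonzero overlap with $|\!\uparrow\uparrow\rangle\otimes|a\rangle$, so $g=0$. The argument following Eq. (8) then shows that $U(t)$ fixes every vector of $\mathcal C$, and the gate is trivial.

One singlet is enough. Take the chain 2–1–3–4, prepare spins 3 and 4 in the singlet $|a\rangle$, and write $[ij]_\beta=e^{i\beta\Pi_{ij}}$ for a pulse of area $\beta$. **For $k\le4/3$, the following 16 pulses implement $\mathrm{SWAP}^k$ on $\mathcal C$ and cancel static noise on all three links to first order:**

$$U(T)=B\,[34]_\pi\,B\,[12]_\theta,\qquad B=W\,[12]_{2\pi}\,W, \tag{12}$$

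$$W=[13]_{2\pi-\beta}\,[34]_\pi\,[13]_\beta,\qquad \cos\beta=\frac{\sqrt{4-3k}-1}{3}.$$

Conjugated $2\pi$ pulses are the standard ingredient of composite pulses [5]. Here the conjugation partially inverts spin 1 in every direction at once, as in a universal NOT operation [14].

To verify the claim, note that $W$ is conjugate to a swap. Hence $W^2=1$ and $B=1$ without noise, and $U(T)=-U_*$ on $\mathcal C$. Let $G_e^B$ be the operator $G_e$ of one block $B$. Since $[34]_\pi=1-2\Pi_{34}$, the two blocks contribute

$$\big(G_e^B+[34]_\pi\,G_e^B\,[34]_\pi\big)\Pi_{34}=2\,\Pi_{34}G_e^B\,\Pi_{34}$$

on $\mathcal C$, conjugated by $[12]_\theta$. All leakage out of the singlet thus cancels.

For $e=13$ and $e=34$, the operator $G_e^B$ acts only on spins 1, 3, and 4, and it is rotationally invariant. Its compression $\langle a|G_e^B|a\rangle$ is an invariant operator on one spin, and therefore a number. The middle pulse $[34]_\pi$ also contributes a number.

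For $e=12$ we have $G_{12}^B=2\pi W^\dagger\Pi_{12}W$. Rotational invariance gives $\langle a|W^\dagger\vec\sigma_1W|a\rangle=p\,\vec\sigma_1$ for some real $p$. To find $p$, apply $W$ to $|\!\uparrow\rangle_1|a\rangle=(|3\rangle-|4\rangle)/\sqrt2$. The resulting amplitude of $|1\rangle$ is $-[\frac12(1-\cos\beta)+i\sin\beta]/\sqrt2$, so

$$p=1-\tfrac14(1-\cos\beta)^2-\sin^2\beta=\tfrac14(3\cos\beta-1)(\cos\beta+1)=-\frac k4 .$$

On $\mathcal C$ we therefore have $G_{12}=(\theta+4\pi p)\,\Pi_{12}+\text{const}$, which is a number. This completes the verification.

For time-dependent noise, the cancellation allows us to replace $\tilde v_e(t)$ by $\tilde v_e(t)-\tilde v_e(T/2)$ in Eq. (2). A projector has standard deviation at most $1/2$, and the total area is $A=(17+k)\pi$. For the noise (4), with arbitrary correlations between links, Minkowski's inequality gives

$$\mathscr F_\varrho\le\tfrac14\varkappa^2A^2\,[R(0)-R(T/2)].$$

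Since $C_T\ge R(T)$,

$$\frac{\mathscr F_\varrho}{\mathscr F_{\rm tr}^{\rm dir}}\le\frac83\Big(\frac{17+k}{k}\Big)^2\,\frac{R(0)-R(T/2)}{R(T)} . \tag{13}$$

At fixed cutoffs, this tends to zero with $T$ for every $\alpha$.

For $1<\alpha<2$, the sequence need not be faster than the fastest fluctuator. We have

$$\int_0^\infty f^{-\alpha}\big(1-e^{-\pi fT}\big)\,df=\frac{\Gamma(2-\alpha)}{\alpha-1}(\pi T)^{\alpha-1}.$$

The ratio (13) is therefore $O[(f_{\min}T)^{\alpha-1}]$ as $f_{\min}T\to0$, uniformly in $f_{\max}\ge2f_{\min}$. With a singlet available, sufficiently short and strong pulses outperform the long, weak pulses favored for an isolated pair. The prefactor is large, however, and we claim no advantage at the particular device parameters of Ref. [3].

*Noise of arbitrary strength.—*A second singlet removes the restriction to weak noise. Take six spins with the links 12, 13, 14, 15, 16, and 56, and prepare the pairs 34 and 56 in singlets. Assume only that

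$$\big\langle\,|e^{\varkappa\tilde v_e(t)}-e^{\varkappa\tilde v_e(0)}|\,\big\rangle\to0\quad\text{as }t\to0 \tag{14}$$

on each link. By the Cauchy–Schwarz inequality, this holds for every $\varkappa$ if the noise is mean-square continuous and sub-Gaussian. That includes Gaussian noise with continuous $R$, and sums of independent symmetric TLFs of finite total variance.

**Under assumption (14), for every $k$, $T$, and $\epsilon>0$, some sequence on this device has exact infidelity $\langle1-\mathcal F_\varrho\rangle<\epsilon$.**

The proof is given in Appendix C. Its main step uses one singlet to reverse the sign of exchange, by an amount that does not depend on the static noise in the links performing the reversal. This is an existence result, and it gives no bound on the peak exchange required.

*Conclusions.—*We have extended the pulse optimization of Ref. [3] from one link to arrays of equally noisy links with nonnegative isotropic exchange. For spectators in unknown states, each participating spin costs a full turn of area. Under the conditions listed after Eq. (11), this makes the direct pulse optimal to leading order among all exact sequences, so the beta shape remains the best choice in power-law noise. With restored ancillas, exact first-order refocusing requires entanglement, and one ideal singlet suffices for $k\le4/3$. Two singlets and unrestricted peak exchange suppress TLF noise of any finite strength. It remains open whether a large array of spectators can lower the trace infidelity when the links are independent.

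## Appendix A. Evaluation of the lower bounds

Let $n=N-2\ge1$ and $m=\binom N2$. Then $M\le m$ and $m-1=n(n+3)/2$.

*Trace infidelity.—*For $r=1$ and $k<2$, we have $Q>(N-1)^2>m$.

For $k\le1$ and $r\ge k^2/6$,

$$mQ\ge\Big(1+\frac{2n}k\Big)^2\,[1+r(m-1)]\ge(2n+1)^2+\frac{n^3(n+3)}{3}=m^2+n+\frac{n^2(n-3)^2}{12}.$$

Hence $Q>m$ again.

On a chain with $k\le1/2$, we have $Q\ge(4N-7)^2/(N-1)$. This exceeds $m$ for $3\le N\le30$, because

$$2(4N-7)^2-N(N-1)^2=(N-2)(32N-N^2-49).$$

For any array and $k\le1$, we have $Q/m\ge(2N-3)^2/(mM)\ge3/M$. The last step follows from $2(2N-3)^2-6m=(5N-6)(N-3)\ge0$.

*Worst-case infidelity.—*For $k\le1/\sqrt2$, we have $1+2n/k>\sqrt8\,(N-5/3)$. The ratio in Eq. (11) therefore exceeds

$$\frac{[(N+3)(N-5/3)]^2}{N^3(N-1)} .$$

This is greater than one, since $(N+3)(N-5/3)\ge N^2-N/2>\sqrt{N^3(N-1)}$ for $N\ge3$.

Subgraphs of the square lattice are planar and bipartite, so $M\le2N-4$. For $k\le1$ this gives $Q\ge(2N-3)^2/(2N-4)>2N-2$. The ratio then exceeds

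$$\frac{(N+3)^2(N-1)}{8N^2}=1+\frac{(N-3)(N^2+3)}{8N^2}\ge1 .$$

## Appendix B. Inexact gates and large pulse areas

Fix the device, $T$, $k\le1$, and $r\in[k^2/6,1]$. Let $\tilde v_e=\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_e$, where the $\xi$'s are independent centered Gaussian processes with auto-correlation (4) and finite, positive cutoffs. We show that

$$\inf\,\langle1-\mathcal F_{\rm tr}\rangle=[1+o(1)]\,\mathscr F^{\rm dir}_{\rm tr}\quad\text{as }\varkappa\to0, \tag{B1}$$

where the infimum runs over all sequences, exact or not. The remainder may depend on the device. Direct pulses give the upper bound, so only the lower bound needs proof.

Here and in Appendix C we use a standard consequence of the Arzelà–Ascoli theorem: if uniformly bounded Hamiltonians converge weakly as functions of time, their propagators converge uniformly.

*Reduction to static noise.—*We begin with a classical argument from potential theory (cf. [15]). Let $\mu$ minimize $\iint R\,d\mu\,d\mu$ over probability measures on $[0,T]$. The minimum equals $C_T$ because $R$ is continuous.

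By the first variation, $\phi(t)=\int R(t-t')\,d\mu(t')$ is at least $C_T$ on $[0,T]$, with equality on the support of $\mu$. Since $R$ is convex and decreasing in $|t|$, the function $\phi$ is convex on each gap of the support and decreases beyond its extreme points. Hence $\phi\equiv C_T$ on $[0,T]$.

It follows that the variables $\zeta_e=\int\tilde v_e\,d\mu$ are uncorrelated with all the processes $w_f=\tilde v_f-\zeta_f$, and so independent of them. Condition on the $w_f$ and absorb $e^{\varkappa w_f}$ into the controls, which remain nonnegative. It is then enough to prove the lower bound for the static noise $\zeta_e$. This noise has constant auto-correlation $C_T$ and satisfies Eq. (3).

*Bounded area.—*Let $\varkappa\to0$ along a family of sequences whose infidelities are $O(\varkappa^2)$. Put $V=U_*^\dagger U[\zeta]$, and let $\|\cdot\|_2$ be the normalized Hilbert–Schmidt norm. Then

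$$1-\mathcal F_{\rm tr}=\tfrac12\min_\gamma\|V-e^{i\gamma}\|_2^2 . \tag{B2}$$

Since $V$ fixes $|\!\Uparrow\rangle$ and the device is fixed, this implies $\langle\|V-1\|^2\rangle=O(\varkappa^2)$.

On the states with one flipped spin, $U[\zeta]$ has determinant $e^{i\Phi}$, where $\Phi=\sum_eA_ee^{\varkappa\zeta_e}$. By Chebyshev's inequality, there is a constant $b$ such that $\Phi$ lies within $b\varkappa$ of $\theta+2\pi\mathbb Z$ with probability at least $1/2$.

Write $\Phi=A'e^{\varkappa z}$, where $z=\sqrt r\int\xi_0\,d\mu$ is a nondegenerate Gaussian variable independent of $A'$. If $A\to\infty$ along a subsequence, then $A'\to\infty$ in probability. On any fixed interval of $z$, the derivative $d\Phi/dz$ eventually lies between $\varkappa A'/2$ and $2\varkappa A'$. Thus $\Phi$ meets $O(1+\varkappa A')$ of the allowed windows, each over a range of $z$ of length $O(1/A')$. The probability of landing in a window tends to zero, which is a contradiction. Hence $A$ is bounded.

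*Passage to the limit.—*Static noise allows us to reparametrize time so that $\sum_eJ_e=A/T$. Along a subsequence, the controls then converge weakly to nonnegative controls, and $U(t)$ and $G_e$ converge as well. Because the areas are bounded,

$$V=U_*^\dagger U(T)\Big(1+i\varkappa\sum_e\zeta_eG_e\Big)+O(\varkappa^2)$$

in mean square. In particular $U(T)\to U_*$, so the limiting sequence is exact.

By Eq. (B2), the average infidelity is at least half the mean squared norm of the traceless part of $V$. It is therefore at least half the variance of that part over $\zeta$. Consequently,

$$\liminf\,\varkappa^{-2}\langle1-\mathcal F_{\rm tr}\rangle\ge\tfrac12\Big\langle\mathrm{Var}\sum_e\zeta_eG_e\Big\rangle,$$

where the $G_e$ belong to the limiting sequence. By case 1 of the main text, the right side is at least $\frac3{32}\theta^2C_T$. This proves Eq. (B1).

## Appendix C. Suppression of noise of arbitrary strength

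First freeze the noise at $\lambda_e=e^{\varkappa\tilde v_e(0)}>0$, and let $U_\lambda$ be the resulting propagator. Let $\iota$ be the map that appends the singlet 56 to a state of spins 1–4. Call a unitary-valued function $F(\lambda)$ on these four spins *realizable* if there are sequences that make

$$\Big\langle\min_\gamma\|U_\lambda\,\iota-e^{i\gamma}\iota\,F(\lambda)\|\Big\rangle$$

arbitrarily small. Products of realizable functions are realizable by the triangle inequality. Pointwise limits are realizable by dominated convergence. A single pulse realizes $e^{is\lambda_{1j}\Pi_{1j}}$ for $s\ge0$ and $j=2,3,4$.

*Negative exchange.—*We show that $s<0$ is also realizable. The construction combines adiabatic teleportation [16] with the projection of a weak coupling onto a gapped level [17].

Run a cycle of three legs on the triangle of spins 1, 5, and 6, moving the active link along $56\to15\to16\to56$. On each leg, with time $\tau\in[0,1]$, the outgoing link has strength $K(1-\tau)$ and the incoming link has strength $K\tau$. During the middle leg only, also pulse the link $1j$ with

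$$g(\tau)=\frac{g_0}{\tau(1-\tau)}\quad\text{for }\delta\le\tau\le1-\delta,\qquad g_0\ge0 .$$

Let $Kv_1$ and $Kv_2$ be the two strong couplings, including their noise factors. The operator $v_1\Pi_e+v_2\Pi_f$ vanishes on the spin-$3/2$ quartet. On the two doublets it has the eigenvalues

$$\epsilon_\pm=\tfrac12(v_1+v_2\pm D),\qquad D=\sqrt{v_1^2-v_1v_2+v_2^2}>0 .$$

At both ends of the cycle, the $\epsilon_+$ doublet is spin 1 times the singlet 56.

Pass to a rotationally invariant moving frame that follows these three subspaces, and remove their dynamical phases. The remaining Hamiltonian is bounded uniformly in $K$. Its off-diagonal blocks carry factors $\exp(\pm iK\int\Delta\,d\tau)$, where the gap $\Delta$ is positive in the interior of each leg. By the Riemann–Lebesgue lemma, these blocks converge weakly to zero as $K\to\infty$.

In the limit, the state therefore stays in the $\epsilon_+$ doublet. By Schur's lemma, the motion of the frame contributes only a global phase. Within the doublet, $\vec S_1=p\,\vec S$, where $\vec S$ is the total spin of the triangle. Thus $\Pi_{1j}$ acts as $p\,\Pi_{1j}$ plus a constant.

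On the middle leg, the Hellmann–Feynman theorem gives the expectation value of $\Pi_{15}+\Pi_{16}$ as

$$(\partial_{v_1}+\partial_{v_2})\epsilon_+=1+\frac{v_1+v_2}{4D}.$$

Since $\vec S_1\cdot\vec S=\frac54-\Pi_{15}-\Pi_{16}$ has expectation value $\frac34p$, we find

$$p=\frac13\Big(1-\frac{v_1+v_2}{D}\Big)=\frac13\Big[1-\Big(1-\tfrac34\,\mathrm{sech}^2\tfrac x2\Big)^{-1/2}\Big], \tag{C1}$$

$$x=\ln\frac{v_2}{v_1}=\ln\frac{\tau}{1-\tau}+\ln\frac{\lambda_{16}}{\lambda_{15}} .$$

The function $p(x)$ is negative and decays exponentially at both ends, so $c=-\int_{-\infty}^\infty p\,dx$ is a finite positive number. Moreover $g\,d\tau=g_0\,dx$, and the noise on the triangle only translates $x$. Hence $\int gp\,d\tau\to-cg_0$ as $\delta\to0$, for every $\lambda$. Taking $K\to\infty$ and then $\delta\to0$ shows that $e^{-icg_0\lambda_{1j}\Pi_{1j}}$ is realizable.

*Removal of the unknown factors.—*We now use the polynomial method of ensemble control, due to Li and Khaneja [18]. Let $\mathfrak L$ be the set of Hermitian-valued functions $X(\lambda)$ for which $e^{isX}$ is realizable for all real $s$. It contains each $\lambda_{1j}\Pi_{1j}$ and is closed under pointwise limits. By the Trotter product formulas, it is also closed under real linear combinations and under $i[\cdot,\cdot]$.

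For distinct $j,l\in\{2,3,4\}$, put $Y=i[\Pi_{1j},\Pi_{1l}]$. Every projector satisfies $\mathrm{ad}_\Pi^3=\mathrm{ad}_\Pi$, so

$$[\Pi_{1j},[\Pi_{1j},Y]]=[\Pi_{1l},[\Pi_{1l},Y]]=Y .$$

Thus $\mathfrak L$ contains $\lambda_{1j}\lambda_{1l}\,P(\lambda_{1j}^2,\lambda_{1l}^2)\,Y$ for every real polynomial $P$. Weierstrass approximation on growing compact subsets of $(0,\infty)^2$ then gives $\lambda_{1j}^{-1}Y\in\mathfrak L$.

One more commutator with $\lambda_{1j}\Pi_{1j}$ shows that $\mathfrak L$ contains the noise-independent operator

$$[\Pi_{1j},[\Pi_{1j},\Pi_{1l}]]=\tfrac12(\Pi_{1l}-\Pi_{jl}).$$

It therefore also contains

$$(\Pi_{12}-\Pi_{23})-(\Pi_{13}-\Pi_{23})+(\Pi_{13}-\Pi_{34})=\Pi_{12}-\Pi_{34}. \tag{C2}$$

Differences of this form are the noiseless ancilla construction of Ref. [10]. With spins 3 and 4 in a singlet, $e^{i\theta(\Pi_{12}-\Pi_{34})}$ equals $\mathrm{SWAP}^k$ up to a phase. Some fixed sequence thus has average infidelity below $\epsilon/2$ in the frozen noise.

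*Time-dependent noise.—*Compress this sequence into an interval $[0,\eta]\subset[0,T]$, keeping all areas fixed. This leaves $U_\lambda$ unchanged, and Duhamel's formula gives

$$\big\langle\|U[\tilde v]-U_\lambda\|\big\rangle\le\sum_eA_e\,\sup_{t\le\eta}\big\langle|e^{\varkappa\tilde v_e(t)}-\lambda_e|\big\rangle .$$

By Eq. (14), the right side is below $\epsilon/2$ for small $\eta$. This completes the proof.
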